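# A Small Poll of Beliefs Generically Determines a Random Regular Weak Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning over a weak graph, $S$ sending sub-networks determine what $N$ receiving agents believe about $H$ hypotheses. The limiting beliefs of one receiving agent reveal the influence of each sender on it only if $H\ge S$. We study what can be learned from a random *poll* of $m$ receiving agents, when the graph is unknown and the other agents are never observed. We assume that the receivers form a random $\Delta$-regular directed graph, that each sender has one direct follower, that the weights are generic, and that the senders' divergences are known and generic. Uniqueness is sought among all networks with no more free weights than the true one. First, for fixed $\Delta\ge3$, the number of hypotheses needed to learn the influences on the polled agents is $\min\{S,N/m\}$, up to logarithmic factors. Second, let $\Delta\ge6$, $m\ge\sqrt N\log^3N$ and $mS\ge N\log^9N$. Then, with high probability, $O((N/m)\log^2N)$ hypotheses determine the *entire* receiving network among such networks with at most $N$ receivers. This includes the links and relative weights of the agents that were never polled. The number of hypotheses is optimal up to a factor $O(\log^2N)$.

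## I. Introduction

Many social networks are divided into sources, which broadcast and do not listen, and an audience, whose members relay what they hear. Weak graphs model this division [1]–[3]. Matta, Bordignon, Santos and Sayed [1] asked whether the beliefs of the audience reveal how they were formed. They showed that the aggregate influence of each of $S$ senders on one agent can be recovered from that agent's limiting beliefs only if $H\ge S$. They also showed that this condition suffices when the senders' statistical models are diverse enough.

Two questions remain. First, the number of sources can be much larger than the number of hypotheses. Can one compensate by observing more agents, although each new agent brings $S-1$ new unknowns? Second, aggregate influences do not say who listens to whom. Can the links themselves be learned, including those between unobserved agents? We answer both questions for sparse random networks.

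### A. Related Work

The social learning rule considered here is analyzed in [4], [5]. The methods in [6], [7] estimate its combination matrix from the belief streams of *all* agents. Tomography under partial observation [8] recovers the links *between observed* nodes.

The work closest to ours, apart from [1], is by Wai, Scaglione and Leshem [9]. They recover a sparse DeGroot network from steady states, which obey the same linear equations as our data. They observe every ordinary agent, and use at least as many discussions as there are stubborn agents.

Identification of weights from partial measurements is usually studied for a *known* graph [10]–[12]. In particular, [11], [12] give rank tests for local identifiability, which does not imply global identifiability in general [13]. Unknown graphs with hidden nodes can be recovered for circular planar resistor networks, up to local transformations [14]. Sparse random graphs can be recovered approximately from measurements along shortest paths [15]. Our data instead add up the contributions of all walks and all senders.

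Several tools come from elsewhere. Passing from local to global uniqueness with additional generic information is a familiar idea in algebraic geometry; see [16] for a related principle. Recovering a graph from its variety of measurements is the approach of [17]. Searching for the rank-one matrices in a subspace is standard in tensor decomposition [18]. We also use sampling and zero-pattern arguments [19], [20] and the unique-neighbor argument for expander codes [21].

### B. Main Results

Our theorems concern the random model of Section III, with generic weights and known generic divergences. The true network is compared with all networks that have no more free weights.

Theorem 1 concerns the aggregate influences on $m$ polled agents. Up to logarithmic factors, they can be learned if and only if

$$\boxed{H\gtrsim\min\{S,\;N/m\}}\tag{1}$$

Thus the condition of [1] is essentially correct until the poll reaches size $N/S$. Beyond that size, the product $mH$ only has to exceed the number of links, up to logarithmic factors.

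Theorem 2 is the main result. For degree at least six, $m\ge\sqrt N\log^3N$ and $mS\ge N\log^9N$, the same number of hypotheses determines the whole receiving network, among competitors that also have no more agents. For example, when $S\ge\sqrt N\log^6N$, it is enough to have $\sqrt N$ hypotheses and to poll $\sqrt N\log^3N$ agents. Almost every link then joins two agents that were never observed.

As in [1], these are statements about identifiability from limiting beliefs. They yield a consistent estimator, but we do not give an efficient algorithm.

*Notation.* Logarithms are natural unless a base is shown, and $e_j$ is a standard basis vector. "W.h.p." means with probability tending to one as $N\to\infty$ with $\Delta$ fixed. The integers $H\ge2$, $2\le S\le N$ and $1\le m\le N$ may depend on $N$.

## II. Background

### A. Data Model

Agent $k$ observes data $\xi_{k,i}\sim f_k$, independent over time $i$. It uses likelihoods $L_k(\cdot|\theta)$, for $\theta=1,\dots,H$. As in [1], initial beliefs are positive and the Kullback–Leibler divergences $D[f_k\|L_k(\theta)]$ are finite.

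### B. Social Learning Algorithm

Given a left-stochastic matrix $A=[a_{\ell k}]$, the beliefs evolve as

$$\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}}.$$

## III. Weak Graphs

There are $S$ strongly connected sending sub-networks, each with a self-loop, which receive nothing from outside. The remaining $N$ agents are *receivers*. As in [1], the agents of sub-network $s$ share a distribution $f^{(s)}$ and likelihoods $L^{(s)}$. The observer knows the matrix $D$ with entries $d_{\theta s}=D[f^{(s)}\|L^{(s)}(\theta)]$.

Merge each sending sub-network into one node, called a *sender*, and add up the weights that each receiver gives to its members. For a receiver $k$ and a node $j\ne k$, define the relative weight $b_{jk}=a_{jk}/(1-a_{kk})$. When $b_{jk}>0$, we say that $k$ *follows* $j$ and draw a link $k\to j$. Links therefore point toward the sources.

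A *network* $(G,b)$ is a finite directed graph without loops or repeated links, together with positive weights. Senders have no outgoing links, each receiver has a walk to some sender, and the weights leaving each receiver sum to one. The number of free weights is

$$p(G)=\#\text{links}-\#\text{receivers}.$$

Let $b(W)$ be the product of the weights along a walk $W$. The aggregate influence of [1] is $x_{sk}=\sum_{W:k\to s}b(W)$. Equivalently, the vectors $x_k\in\mathbb R^S$ are the unique solution of

$$x_k=\sum_jb_{jk}x_j\quad\text{for receivers},\qquad x_s=e_s\quad\text{for senders}.\tag{2}$$

It is shown in [1, Appendix A] that, almost surely,

$$\lim_{i\to\infty}\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(H)}=\sum_s(d_{Hs}-d_{\theta s})x_{sk}.\tag{3}$$

These limits depend on $A$ only through $(G,b)$. Self-weights and the inner structure of the senders cannot be learned from them (compare [9, Lemma 1]).

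**Assumption 1 (Random Model).** Receiver $k$ follows $\sigma_1(k),\dots,\sigma_\Delta(k)$, where the $\sigma_a$ are independent uniform permutations of the receivers, conditioned to produce no loop or repeated link. Each sender has exactly one follower, and these followers are $S$ distinct receivers chosen uniformly. The poll $\mathcal O$ is a uniform set of $m$ receivers. The three choices are independent. $\square$

W.h.p. the receivers are strongly connected (Lemma 5), so this defines a network, with $p(G)=(\Delta-1)N+S$.

## IV. Topology Learning from a Poll

Let $X=[x_o]_{o\in\mathcal O}$, and let $C$ be the $(H-1)\times S$ matrix with entries $d_{Hs}-d_{\theta s}$, $\theta<H$. By (3), the limiting data are

$$\boxed{Y=CX}\tag{4}$$

A *rival* is a network $(G',b')$ with the same senders and polled agents such that $CX'=CX$. Its graph and its number of unpolled agents are arbitrary. For given $(G,\mathcal O,H)$ we use the following terms.

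- *Macroscopic learning is feasible* if, for Lebesgue-almost every $(b,D)$, every rival with $p(G')\le p(G)$ has $X'=X$.
- *Microscopic learning is feasible* if, for almost every $(b,D)$, every rival with $p(G')\le p(G)$ and at most $N$ receivers equals $(G,b)$ after renaming the unpolled agents.
- *Learning is infeasible* if, for every $D$ and almost every $b$, some rival on the *same* graph $G$ has $X'\neq X$.

**Remark 1 (Some Parsimony Is Needed).** Let $H<S$ and $X>0$. Linking every polled agent directly to every sender gives rivals with many different $X'$ [1, Lemma 1]. Moreover, inserting an unpolled relay agent on a link changes neither $X$ nor $p(G)$. Both the weights and the agents must therefore be limited. $\square$

We call $b$, or $(b,C)$, *generic* if the free weights, or the free weights together with the entries of $C$, are algebraically independent over $\mathbb Q$. This holds almost everywhere.

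We will need the derivative of $b\mapsto X$. A perturbation $\dot b$ is supported on the links and satisfies $\sum_j\dot b_{jk}=0$. Let $T_k$ be the span of the differences $x_j-x_{j'}$ over nodes $j,j'$ followed by $k$, and put $t_k=\sum_j\dot b_{jk}x_j\in T_k$. Differentiating (2) gives

$$\dot x_k=t_k+\sum_jb_{jk}\dot x_j,\qquad \dot x_s=0.\tag{5}$$

Define $g_k\in\mathbb R^m$ by $g_k(o)=\sum_{W:o\to k}b(W)$, including the empty walk. Solving (5) yields

$$\boxed{\dot X=\sum_kt_k\,g_k^\top}\tag{6}$$

Write $\mathcal T$ for the space of all such $\dot X$. A perturbation at a single agent gives a matrix of rank at most one.

## V. Is Macroscopic Learning Feasible with Few Hypotheses?

The first three lemmas hold for every graph and every poll.

**Lemma 1 (Necessary Condition).** *Let $r$ be the largest rank of $\dot b\mapsto\dot X$ over all weights on $G$. If $m(H-1)<r$, learning is infeasible.*

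*Proof.* Fix $D$. The maps $b\mapsto X$ and $b\mapsto CX$ are rational, so both derivatives have their largest rank on an open set of full measure. At any point of this set, some $\dot b$ has $C\dot X=0$ and $\dot X\ne0$. By the constant rank theorem, $\dot b$ is tangent to a curve along which $CX$ is constant. The matrix $X$ varies along this curve. $\blacksquare$

**Lemma 2 (One Extra Hypothesis).** *Suppose that $\dot b\mapsto V\dot X$ is injective for some weights on $G$ and some matrix $V$ with $H-2$ rows. Then, at every generic $(b,C)$, every rival with $p(G')\le p(G)$ satisfies*

$$p(G')=p(G),\qquad X'=X,\qquad\mathcal T'=\mathcal T.$$

*Proof.* We use the Jacobian criterion: in characteristic zero, the transcendence degree of a family of rational functions equals the rank of its Jacobian.

Put $p=p(G)$. Let $C_0$ consist of the first $H-2$ rows of $C$, let $c^\top$ be the last row, and let $F=\mathbb Q(C_0)$. By assumption, some $p\times p$ minor of the Jacobian of $b\mapsto C_0X$ is a nonzero rational function of $(b,C_0)$. Hence $F(C_0X)$ has transcendence degree $p$ over $F$.

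Now $F(C_0X)=F(C_0X')\subseteq F(b')$, and the last field is generated over $F$ by $p(G')\le p$ numbers. Therefore $p(G')=p$, the weights $b'$ are generic, and they are algebraic over $F(C_0X)\subseteq F(b)$. The entries of $X-X'$ thus lie in the algebraic closure of $F(b)$. The entries of $c$ are linearly independent over that field, so $c^\top(X-X')=0$ forces $X'=X$.

Finally, consider the polynomials over $\mathbb Q$ that vanish at $X$. The common kernel of their gradients at $X$ has dimension equal to the transcendence degree of $\mathbb Q(X)$, which is $p$. Since $b$ and $b'$ are generic, these polynomials vanish identically on both parametrizations. So $\mathcal T$ and $\mathcal T'$ lie in the common kernel. Both have dimension $p$ by the Jacobian criterion, so they coincide. $\blacksquare$

We next give a graphical condition for injectivity. Call a walk *strict* if it is the unique shortest walk between its endpoints. Subwalks of strict walks are strict.

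A *routing of depth $L$* assigns to each receiver $k$ a walk $P_k$ from a polled agent to $k$, and a walk $Q_k$ from $k$ to a sender. For a sender $s$, the walk $Q_s$ is empty. We require that

$$P_kQ_k\quad\text{and}\quad P_k\,e\,Q_j\tag{7}$$

be strict and of length at most $L$, for every receiver $k$ and every link $e=(k\to j)$.

**Lemma 3 (Routings Give Injectivity).** *Suppose that there is a routing of depth $L$, and that each polled agent reaches at most $q$ senders within $L$ steps. Let $V$ be the $q\times S$ Vandermonde matrix with entries $V_{is}=s^{i-1}$. Then $\dot b\mapsto V\dot X$ is injective at every generic $b$.*

*Proof.* See Appendix B. $\blacksquare$

**Lemma 4 (Random Graphs Have Routings).** *Under Assumption 1, let $\Delta\ge3$ and $mS\ge N\log^7N$. W.h.p. there is a routing, of some depth $L$, such that each polled agent reaches at most $96\Delta^5(N/m)\log^2N$ senders within $L$ steps.*

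*Proof.* See Appendix C. $\blacksquare$

**Theorem 1 (Macroscopic Learning).** *Under Assumption 1 with $\Delta\ge3$, the following hold w.h.p.*

*(a) Let $mS\ge N\log^7N$. Learning is infeasible if $H\le(\Delta-1)N/m$. Macroscopic learning is feasible if*

$$\boxed{mH\ge100\,\Delta^5N\log^2N}\tag{8}$$

*(b) Let $mS<N\log^7N$. Learning is infeasible if $H\le S/\log^9N$. Macroscopic learning is feasible if $H\ge S$.*

*Proof.* See Appendix D. The last assertion is due to [1]. $\blacksquare$

## VI. Can the Unpolled Agents Be Recovered?

**Theorem 2 (Microscopic Learning).** *Under Assumption 1 with $\Delta\ge6$, suppose that (8) holds and that*

$$m\ge\sqrt N\log^3N,\qquad mS\ge N\log^9N.$$

*Then, w.h.p., microscopic learning is feasible. That is, for almost every $(b,D)$, the true network is the only one with at most $N$ receivers and at most $(\Delta-1)N+S$ free weights that produces $Y$, up to the names of the unpolled agents.*

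*Proof.* See Appendix E. $\blacksquare$

The proof has three steps. By Lemma 2, a rival shares the space $\mathcal T$. The rank-one matrices in $\mathcal T$ then single out the direction of $g_k$ for each agent, polled or not. Finally, the shortest linear relations among these directions give the links and the weights.

**Remark 2 (Size and Degree Need Not Be Known).** Among all networks that produce $Y$, first minimize the number of free weights, and then the number of receivers. Under the conditions of Theorem 2, this rule selects the true network, because Lemma 2 excludes rivals with fewer free weights. $\square$

**Remark 3 (A Consistent Estimator).** Let $\widehat Y_i$ collect the normalized log-ratios in (3) at the single time $i$. Suppose that $N$, $p(G)$ and a positive lower bound on the true weights are given. Minimize $\|\widehat Y_i-CX'\|$ over all networks obeying these three bounds. They form a finite union of compact sets, and $\widehat Y_i\to Y$ almost surely. Hence every limit point of the minimizers is a rival. Under the conditions of Theorem 2, the estimated graph is almost surely correct for all large $i$, and the estimated weights converge. $\square$

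## VII. Hypotheses vs. Poll Size

For a single agent, the unknowns are its $S-1$ free influences. For a large poll over a sparse network, the influences on all polled agents are functions of the same $O(N)$ weights. Theorem 1 shows that, in our random model, polled agents and hypotheses can then be traded at nearly the rate allowed by counting equations. Theorem 2 shows that, for sufficiently large polls, the same bound on $H$ also delivers the hidden graph.

Equation (4) also describes the steady states of $H-1$ discussions in the DeGroot model of [9], with $C$ holding the opinions of the stubborn agents. Both theorems therefore apply to that model, under the same assumptions.

We have not removed the factor $\log^2N$ or optimized the constants. Microscopic learning from smaller polls, senders with many direct followers, efficient algorithms and finite-time error bounds remain open.

## Appendix A: Properties of the Random Graph

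For independent uniform permutations, the probability of having no loop or repeated link tends to $e^{-\Delta(\Delta+1)/2}$ [22]. It is therefore enough to bound failure probabilities without conditioning. In doing so, we label the link $v\to\sigma_a(v)$ by $a$.

We often start at one vertex and reveal values $\sigma_a^{\pm1}(v)$ one at a time, at vertices $v$ already seen. A query of an unrevealed link is a *collision* if it returns a vertex already seen. If at most $\tau$ queries are made, each is a collision with conditional probability at most

$$(\tau+1)/(N-\tau).\tag{9}$$

*Cycles* are understood without orientation, and two opposite links form a cycle. For a set $U$ of receivers, let $\partial^+U$ be the set of receivers outside $U$ followed by a member of $U$. Let $\partial^-U$ be the set of receivers outside $U$ that follow a member of $U$. Put $h=\lceil3\log_\Delta\log N\rceil$. The following estimates are standard.

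**Lemma 5.** *For $\Delta\ge3$ there are constants $\epsilon_0>0$ and $u_0$ such that, w.h.p., the graph on the receivers has these properties.*

- *(P1) It is strongly connected.*
- *(P2) The links traversed by undirected walks of length at most $5h+7$ from any given vertex contain at most one cycle.*
- *(P3) If $|U|\le\epsilon_0N$, then $|\partial^\pm U|\ge(\Delta-5/4)|U|$.*
- *(P4) If $u_0\le|U|\le N-u_0$, then $|\partial^\pm U|>3\Delta+3$.*

*Proof.* (P1) The expected number of nonempty proper sets invariant under all the permutations is $\sum_{u=1}^{N-1}\binom Nu^{1-\Delta}\to0$.

(P2) Exploring these links takes $N^{o(1)}$ queries, and two cycles require two collisions. By (9), the failure probability is $N^{-2+o(1)}$ for each vertex.

(P3) Put $\delta=1/(4\Delta)$. The probability that some $v$-set spans more than $(1+\delta)v$ links is at most

$$\binom Nv2^{\Delta v}(v/N)^{(1+\delta)v}\le\big[e2^\Delta(v/N)^\delta\big]^v.$$

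For small $\epsilon_0$, the sum over $1\le v\le(\Delta+1)\epsilon_0N$ tends to zero. The set $U\cup\partial^\pm U$ spans at least $\Delta|U|$ links. Hence $\Delta|U|\le(1+\delta)(|U|+|\partial^\pm U|)$, which gives (P3).

(P4) Put $q=3\Delta+3$ and take $u_0\ge q$. A permutation maps a given $u$-set into a given $(u+q)$-set with probability at most $N^q/\binom Nu$. The failure probability for $\partial^+$ is thus at most $N^{1+q(\Delta+1)}\binom N{u_0}^{1-\Delta}$, which tends to zero for large $u_0$. For $\partial^-$, use the inverse permutations. $\blacksquare$

## Appendix B: Proof of Lemma 3

Since $V$ has integer entries, it suffices to prove injectivity at one choice of weights. For small $\epsilon>0$, let $\zeta_k$ be the sum of $\epsilon^{|W|}$ over all walks from $k$ to a sender, with $\zeta_s=1$. Take

$$b_{jk}=\epsilon\,\zeta_j/\zeta_k\quad\text{for each link }k\to j.$$

These weights sum to one at each receiver. As $\epsilon\to0$, they converge to weights $b^0$ supported on the links that move one step closer to the set of senders.

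Suppose that injectivity fails along a sequence $\epsilon\to0$. Write a kernel vector as $\dot b_e=b_e\lambda_e$, with $\|\lambda\|_\infty=1$, and let $\lambda(W)$ be the sum of $\lambda$ along $W$. For a polled agent $o$,

$$\zeta_o\,\dot x_{so}=\sum_{W:o\to s}\epsilon^{|W|}\lambda(W).\tag{10}$$

This is $O(\epsilon^{L+1})$ for senders at distance more than $L$ from $o$. There are at most $q$ other senders, and their columns in $V$ are independent. Since $V\dot x_o=0$, the quantity (10) is $O(\epsilon^{L+1})$ for *every* sender.

If $W$ is a strict walk from $o$ to $s$ with $|W|\le L$, then (10) equals $\epsilon^{|W|}(\lambda(W)+O(\epsilon))$. Hence $\lambda(W)\to0$. Pass to a subsequence along which $\lambda\to\lambda^0\ne0$. Then $\lambda^0$ sums to zero along all the walks in (7). Put $\phi_k=\lambda^0(Q_k)$. Subtracting the two equations gives

$$\lambda^0_e=\phi_k-\phi_j\quad\text{for }e=(k\to j),\qquad\phi_s=0.$$

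In the limit, the constraint $\sum_j\dot b_{jk}=0$ becomes $\phi_k=\sum_jb^0_{jk}\phi_j$. Induction on the distance to the senders gives $\phi=0$. Thus $\lambda^0=0$, a contradiction. $\blacksquare$

## Appendix C: Proof of Lemma 4

Let $r_1,r_2$ be the least integers with $\Delta^{r_1-1}\ge4N\log N/m$ and $\Delta^{r_2-1}\ge4N\log N/S$. Put $L_0=r_1+r_2+1$ and $L=L_0+1$. Then

$$\Delta^{L_0}\le\frac{16\Delta^5N^2\log^2N}{mS}=O\!\left(\frac N{\log^5N}\right).\tag{11}$$

Until Step 3 we work in the graph on the receivers. A *connector* from $k$ to $j$ is a link $k\to j$, or the empty walk if $j=k$. Each receiver is the start of $\Delta+1$ connectors and the end of $\Delta+1$ connectors. A walk is *clean* if all its extensions by at most $h$ links on each side are strict.

**Step 1: avoiding short cycles.** Assume (P2), and that there are no loops or repeated links. Call a link incident to $k$ *safe at $k$* if no undirected non-backtracking walk of length at most $5h+7$, leaving $k$ along that link, revisits a vertex. An unsafe link either lies on the unique nearby cycle or begins the unique path to it. Hence at most two links are unsafe at $k$. As $\Delta\ge3$, we can choose a safe incoming link $\alpha_k$ and a safe outgoing link $\beta_k$.

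We claim that $\alpha_k\,e\,\beta_j$ is clean for every connector $e$ from $k$ to $j$. Let $W=PeQ$ be an extension, where $P$ ends with $\alpha_k$, $Q$ starts with $\beta_j$, and $|P|,|Q|\le h+1$. Suppose that $W'\ne W$ has the same endpoints and $|W'|\le|W|$. Delete their longest common prefix, and then the longest common suffix of what remains. This leaves walks $M$ and $M'$, with $M$ nonempty. Following $M$ and then $M'$ in reverse gives a cyclically non-backtracking closed walk of length at most $4h+6$.

If $M$ contains a link of $Q$, follow $Q$ to the end of $M$ and then go once around this closed walk. This contradicts the safety of $\beta_j$. In the same way, $M$ contains no link of $P$. Thus $M=e$, which requires a loop or a repeated link. The claim follows.

**Step 2: most long extensions are strict.** Work with unconditioned permutations. Specify a walk $\Gamma$ of two or three links by its first vertex and its labels. Let $F$ be the fraction of non-strict walks among its extensions by $r_1-1$ links on the left and $r_2-1$ links on the right. With $n=\lceil\log N\rceil$, we show that

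$$\mathbb E\big[F^n\,\mathbb 1\{\Gamma\text{ clean}\}\big]\le\eta_N^n,\qquad\text{where }\eta_N\to0.\tag{12}$$

The left side is the probability that $\Gamma$ is clean and that $n$ extensions $W_1,\dots,W_n$, with independent uniform labels, are all non-strict. Reveal $\Gamma$, and proceed in stages. At stage $i$, reveal $W_i$ outward from $\Gamma$. Then, possibly, reveal one more walk from the first vertex of $W_i$, with a prescribed label word of length at most $L_0$. At most $\tau=3+2nL_0=O(\log^2N)$ links are revealed in all.

Let $E_i$ be the event that, on one of the two sides, both of the following hold:

- The first $h$ links that $W_i$ adds to $\Gamma$ were revealed before stage $i$.
- At most $\tau+1$ of the $\Delta^h$ label words on that side have this property.

A side with fewer than $h$ added links is ignored. Given the past, $E_i$ has probability at most $2(\tau+1)\Delta^{-h}$. If $\Gamma$ is clean, the second condition is automatic, because distinct words of length $h$ lead to distinct vertices.

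Suppose that $\Gamma$ is clean, that $E_i$ fails, and that $W_i'\ne W_i$ has the same endpoints as $W_i$ and is no longer. We claim that revealing $W_i$ and $W_i'$ produces a collision. Otherwise $W_i=AMZ$, where $M$ extends $\Gamma$ by fewer than $h$ links on each side, and $A,Z$ are possibly empty pendant paths of new vertices. The walk $W_i'$ cannot use an unrevealed link, since it would then need a collision to reach its endpoint. So $W'_i=AM'Z$, with $M'\ne M$ and $|M'|\le|M|$. This contradicts the cleanness of $\Gamma$.

Thus, at every stage, either $E_i$ occurs, or one of at most $2\Delta^{L_0}$ words leads to a collision. Fix one of these alternatives for each stage, multiply the conditional probabilities, and sum over all choices. By (9) and (11), we obtain (12) with

$$\eta_N=2(\tau+1)\Delta^{-h}+2\Delta^{L_0}\cdot2L_0\,\frac{\tau+1}{N-\tau}=O(1/\log N).$$

Put $\eta=1/(2\Delta+2)$. By Markov's inequality, the probability that $\Gamma$ is clean and $F>\eta^2$ is at most $(\eta_N/\eta^2)^n\le N^{-2}$ for large $N$. There are $O(N)$ choices of $\Gamma$. So, w.h.p., $F\le\eta^2$ for every clean $\Gamma$.

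**Step 3: choosing the routing.** Fix a receiver graph with the properties above. Let $\mathcal P_k$ be the set of walks of length $r_1$ that end with $\alpha_k$. Let $\mathcal Q_k$ be the set of walks of length $r_2$ that start with $\beta_k$.

Call $P\in\mathcal P_k$ *good* if, for each connector $e$ from $k$ to any $j$, the walk $PeQ$ is non-strict for at most a fraction $\eta$ of the $Q\in\mathcal Q_j$. By Steps 1 and 2 and Markov's inequality, at least a fraction $1-(\Delta+1)\eta=1/2$ of $\mathcal P_k$ is good. Good walks are strict, so their first vertices are distinct. The poll misses all these vertices with probability at most

$$\exp\big(-m\Delta^{r_1-1}/(2N)\big)\le N^{-2}.$$

W.h.p. we can therefore choose, for every $k$, a good $P_k$ that starts at a polled agent. This choice does not involve the senders.

For each $j$, at least half of the $Q\in\mathcal Q_j$ make $P_keQ$ strict for all $\Delta+1$ connectors $e$ ending at $j$, where $k$ is the start of $e$. These walks have distinct last vertices. With probability at least $1-N^{-2}$, one of them ends at the follower of a sender. Append the link to that sender and call the result $Q_j$.

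Each sender has only one incoming link, so appending that link preserves strictness. For the same reason, $P_k\,e$ is strict when $e$ is a link from $k$ to a sender. We have obtained a routing of depth $L$.

Finally, a receiver reaches at most $2\Delta^{L_0}$ receivers within $L_0$ steps. By (11), the number of senders that it reaches within $L$ steps is hypergeometric with mean at most $\nu=32\Delta^5(N/m)\log^2N$. By the Chernoff bound, it exceeds $3\nu$ with probability at most $(e/3)^{3\nu}\le N^{-2}$. A union bound completes the proof. $\blacksquare$

## Appendix D: Proof of Theorem 1

(a) Under (8), Lemmas 4 and 3 apply with $q=H-2$, and Lemma 2 gives feasibility. For any $H$, Lemma 3 with $q=S$ shows that the rank in Lemma 1 is $r=p(G)>(\Delta-1)N$. This gives infeasibility.

(b) If $H\ge S$, a generic $C$ together with the all-ones row has rank $S$. Since $x_o$ sums to one, it is determined by $Cx_o$.

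Now let $2\le H\le S/\log^9N$. Suppose first that $m<\log^8N$. By (P1), $x_o>0$. For a positive vector $\zeta\in\mathbb R^S$, the weights $b_{jk}\,\zeta^\top x_j/\zeta^\top x_k$ turn $x_{so}$ into $\zeta_sx_{so}/\zeta^\top x_o$. Hence $x_o$ ranges over the open simplex, and $r\ge S-1>m(H-1)$.

Suppose next that $m\ge\log^8N$. Put $m'=\lceil N\log^7N/S\rceil$, so that $m\le m'\le N$. Draw $\mathcal O$ uniformly from a random poll of size $m'$. By the proof of (a), w.h.p. the influence matrix of the larger poll has $p(G)$ entries with independent gradients. Let $n_o\le S$ of them lie in column $o$. Then $r\ge\sum_{o\in\mathcal O}n_o$. This sum has mean $\nu=mp(G)/m'\ge mS/\log^7N$ and variance at most $S\nu$. By Chebyshev's inequality, w.h.p. $r\ge\nu/2>m(H-1)$.

In both cases Lemma 1 applies. $\blacksquare$

## Appendix E: Proof of Theorem 2

Assume (P1)–(P4), and let $b$ be generic. The hypotheses of the theorem imply $m,S\to\infty$. In Lemmas 6–8, linear algebra is over $\mathbb C$.

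For each polled agent $o$, add an auxiliary node $o^*$, called a *probe*, with one link $o^*\to o$ of weight one. Set $g_{o^*}=e_o$. Then, for every receiver $j$,

$$g_j=\sum_{k\to j}b_{jk}\,g_k,\tag{13}$$

where $k$ ranges over receivers and probes.

Let $\rho_k=e_k-\sum_jb_{jk}e_j$ and $\rho_j^*=e_j-\sum_{k\to j}b_{jk}e_k$ be the coefficient vectors of (2) and (13). Each family has $N$ independent members, because every receiver reaches a sender. By counting dimensions, the $\rho_k$ are a basis for the linear relations among the $N+S$ vectors $x_j$. Likewise, the $\rho_j^*$ are a basis for the relations among the $N+m$ vectors $g_k$.

**Lemma 6 (Short Relations Are Local).** *A relation among at most $3\Delta+3$ of the $x_j$ is a combination of fewer than $u_0$ of the $\rho_k$. A nonzero relation among at most $\Delta+2$ of the $g_k$ is a multiple of a single $\rho_j^*$. In particular, the $g_k$ are nonzero and pairwise non-parallel.*

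*Proof.* We start from a standard fact about generic matrices. Suppose that the nonzero entries of a matrix $M$ are algebraically independent, and that $\gamma^\top M=0$ for a vector $\gamma$ with no zero entry. Then $M$ has fewer nonzero columns than rows.

Indeed, suppose that a nonzero column were in the span of the other columns. The left kernel would then have a basis over the field generated by the other columns. Each basis vector is orthogonal to the chosen column, and so, by algebraic independence, vanishes on its support. Then $\gamma$ would vanish there too. Hence the nonzero columns are independent, and they lie in the hyperplane annihilated by $\gamma^\top$.

This fact applies to submatrices of the matrix with rows $\rho_k$. To see this, multiply its rows and its receiver columns by $2N$ new transcendentals. The scaled matrix determines the column factors rationally, through its unique null vector that equals one on the senders. It then determines the row factors and $b$. Its $p(G)+2N$ nonzero entries are therefore algebraically independent. The fact also applies to the rows $\rho_j^*$. Their receiver block is the transpose of the previous one, and each probe column has a single nonzero entry, which can be scaled separately.

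Now let a nonzero relation have support $J$, and let $U$ index the basis vectors that occur in it. Let $\partial U$ be $\partial^+U$ together with the senders followed by $U$ in the first case. In the second case, let it be $\partial^-U$ together with the probes attached to $U$. Apply the fact to the rows $U$ and the columns $(U\cup\partial U)\setminus J$. It gives

$$|\partial U|<|J|.$$

By (P4), either $|U|<u_0$ or $|U|>N-u_0$. The latter would put at least $S-u_0$ senders or $m-u_0$ probes in $\partial U$, which is impossible for large $N$. So $|U|<u_0$. If $|U|\ge2$, then (P3) gives $|\partial U|\ge2\Delta-5/2>\Delta+1$. This proves the second assertion. The last one follows because each $\rho^*_j$ has at least $\Delta+1$ nonzero entries. $\blacksquare$

**Lemma 7 (Independence of the Spaces $T_k$).** *Let $K$ be a set of at most three receivers. The space of tuples $(t_k)_{k\in K}$ with $t_k\in T_k$ and $\sum t_k=0$ has dimension at most the number of independent cycles among the links leaving $K$. Moreover, for each $k$, the space $T_k^0=\sum_{k'\ne k}(T_k\cap T_{k'})$ has dimension at most one.*

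*Proof.* Write $t_k=\sum_jc_{jk}x_j$, where $j$ ranges over the nodes followed by $k$ and $\sum_jc_{jk}=0$. Put $c_{jk}=0$ for $k\notin K$. By Lemma 6, $\sum_{k,j}c_{jk}e_j=\sum_k\gamma_k\rho_k$, with fewer than $u_0$ nonzero $\gamma_k$. Equivalently,

$$\sum_{k\to j}f_{jk}(e_j-e_k)=0,\qquad f_{jk}=c_{jk}+\gamma_kb_{jk}.$$

So $f$ is a circulation supported on a bounded number of links. Its support has no vertex of degree one, and hence contains no sender. By (P2), it is a union of vertex-disjoint cycles.

If $k\notin K$ and $\gamma_k\ne0$, all the links leaving $k$ would be in the support, which is impossible. Thus $f$ is supported on the links leaving $K$. Since $\gamma_k=\sum_jf_{jk}$, the tuple $(t_k)$ is a linear function of $f$. This proves the first assertion.

It follows that $T_k\cap T_{k'}\ne0$ requires a cycle of length at most four among the links leaving $k$ and $k'$. Such a cycle uses links of both agents. By (P2), for given $k$ there is at most one such cycle, and hence at most one such $k'$. The intersection then has dimension at most one. $\blacksquare$

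**Lemma 8 (Rank-One Perturbations).** *W.h.p., the following holds at every generic $b$. If $\dot X$ has rank one, with column space $\mathbb Cw$, then $t_k\in\mathbb Cw$ for every receiver $k$.*

*Proof.* Any two generic weight vectors on $G$ are related by a field automorphism of $\mathbb C$, and the assertion is invariant under such automorphisms. So we may fix one generic $b$ before drawing the poll.

*From the poll to most receivers.* Draw the poll in random order, and let $\mathcal O_0$ consist of its first $m_0=\lceil m/\log^2N\rceil$ agents. Let $X_0$ be the corresponding submatrix of $X$. We have $m_0S\ge N\log^7N$. By Lemmas 3 and 4, w.h.p. the map $\dot b\mapsto V\dot X_0$ is injective for a matrix $V$ with

$$q=O\big((N/m)\log^4N\big)=O(m/\log^2N)$$

rows. Here we used $m\ge\sqrt N\log^3N$. Let $\Lambda$ be a linear left inverse of this map. Every $\dot b$ for which $\dot X$ has rank one is of the form $\Lambda(yz^\top)$, with $(y,z)\in\mathbb C^{q+m_0}$.

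For arbitrary $(y,z)$, take $\dot b=\Lambda(yz^\top)$. Let $\mathcal A(y,z)$ be the set of receivers $k$ for which the matrix $[\dot X_0,\ \dot x_k]$ has rank at most one. For each $k$, this condition is the vanishing of some minors, which have degree at most four in $(y,z)$.

We count the distinct sets $\mathcal A(y,z)$. Pick one point $(y,z)$ for each of them. For each $k$, pick a linear combination of its minors that is nonzero at every chosen point where one of them is nonzero. By [20], $N$ polynomials of degree at most $d$ in $n$ variables, over any field, have at most $\binom{Nd+n}{n}$ zero patterns. So the number of sets is at most

$$(4N+1)^{q+m_0}=e^{o(m)}.$$

These sets depend only on $G$, $b$ and $\mathcal O_0$. A fixed set that omits more than $\epsilon_0N$ receivers contains the whole poll with conditional probability at most $(1-\epsilon_0)^{m-m_0}$. Hence, w.h.p., every $\mathcal A(y,z)$ that contains $\mathcal O$ omits at most $\epsilon_0N$ receivers.

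Now let $\dot X$ have column space $\mathbb Cw\ne0$. By injectivity, $\dot X_0\ne0$. The corresponding set $\mathcal A(y,z)$ is therefore $\{k:\dot x_k\in\mathbb Cw\}$, and it contains $\mathcal O$. Its complement $U$ has at most $\epsilon_0N$ elements.

*From most receivers to all.* Suppose that $U\ne\emptyset$. Exactly $\Delta|U|$ links from receivers enter $U$. By (P3), the number of receivers outside $U$ that follow exactly one member of $U$ is at least

$$2|\partial^-U|-\Delta|U|\ge(\Delta-5/2)|U|>3|U|.$$

Some $j\in U$ therefore has four such followers. By (P2), we can discard one of them so that the links leaving the other three contain no cycle. For each of these three followers $k$, equation (5) gives

$$t_k\equiv-b_{jk}\,\dot x_j\pmod{\mathbb Cw}.$$

The three vectors $t_k$ are thus nonzero and lie in the plane spanned by $w$ and $\dot x_j$. They are linearly dependent, contrary to Lemma 7. So $U=\emptyset$, and (5) gives $t_k\in\mathbb Cw$ for all $k$. $\blacksquare$

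*Proof of Theorem 2.* Let $(b,C)$ be generic. Let $(G',b')$ be a rival with $p(G')\le p(G)$ and at most $N$ receivers. By Lemmas 2–4, we have $p(G')=p(G)$, $X'=X$ and $\mathcal T'=\mathcal T$. Moreover, $\dot b\mapsto\dot X$ is injective. Hence each matrix in $\mathcal T$ has well-defined components $(t_k)$, and $\dim T_k\ge\Delta-1$.

*The agents.* Fix a receiver $k$ of $G$. By (6) applied to the rival, $\mathcal T$ is spanned by rank-one matrices $t'(g'_{k'})^\top$, where $k'$ ranges over the receivers of $G'$. Since $T_k^0\ne T_k$, one of these matrices has its component $t_k$ outside $T_k^0$. By Lemma 8, all its other components are multiples of $t_k$. By the definition of $T_k^0$, they are zero. So this matrix equals $t_kg_k^\top$, and $g'_{k'}$ is a nonzero multiple of $g_k$.

The $g_k$ are pairwise non-parallel, so $k\mapsto k'$ is injective. Hence $G'$ has exactly $N$ receivers, and we label them through this bijection. All the vectors are nonnegative, so

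$$g'_k=\kappa_kg_k,\qquad\kappa_k>0.$$

Attach the probes to the polled agents of $G'$. Set $\kappa=1$ on probes and senders.

*The links.* The graph $G'$ has $p(G)+N=\Delta N+S$ links, not counting those of the probes. Every sender has a follower in $G'$, because no row of $X$ vanishes. So $G'$ has at most $\Delta N$ links between receivers.

Suppose that a receiver $j$ is followed by at most $\Delta$ receivers in $G'$. Equation (13) for the rival reads

$$\kappa_jg_j-\sum_{k\to j\text{ in }G'}b'_{jk}\kappa_kg_k=0.$$

This relation has at most $\Delta+2$ terms, so by Lemma 6 it is a multiple of a single $\rho^*_u$. Its only positive coefficient is at $j$. Therefore $u=j$, and the relation equals $\kappa_j\rho_j^*$. Thus $j$ has the same followers in both graphs, including any probe, and

$$b'_{jk}\kappa_k=b_{jk}\kappa_j.\tag{14}$$

In particular, no receiver is followed by fewer than $\Delta$ receivers in $G'$. By the count of links, every receiver is followed by exactly $\Delta$ receivers, and every sender by exactly one. So the preceding conclusion holds for every $j$. Since the probes match, the bijection fixes the polled agents.

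Let sender $s$ have follower $k$ in $G$ and follower $\ell$ in $G'$. Row $s$ of $X=X'$ gives $b_{sk}g_k=b'_{s\ell}\kappa_\ell g_\ell$. Hence $\ell=k$, and (14) also holds for $j=s$. We conclude that $G'=G$.

*The weights.* Summing (14) over $j$ gives $\kappa_k=\sum_jb_{jk}\kappa_j$ for every receiver $k$, with $\kappa_s=1$ on the senders. The unique solution is $\kappa\equiv1$. By (14), $b'=b$. $\blacksquare$

## References

[1] V. Matta, V. Bordignon, A. Santos, and A. H. Sayed, "Interplay between topology and social learning over weak graphs," arXiv:1910.13905, 2019.

[2] B. Ying and A. H. Sayed, "Information exchange and learning dynamics over weakly connected adaptive networks," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] H. Salami, B. Ying, and A. H. Sayed, "Social learning over weakly connected graphs," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

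[5] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] V. Shumovskaia, K. Ntemos, S. Vlaski, and A. H. Sayed, "Explainability and graph learning from social interactions," arXiv:2203.07494, 2022.

[7] V. Shumovskaia, M. Kayaalp, M. Cemri, and A. H. Sayed, "Discovering influencers in opinion formation over social graphs," arXiv:2211.13292, 2022.

[8] A. Santos, V. Matta, and A. H. Sayed, "Local tomography of large networks under the low-observability regime," arXiv:1805.09081, 2018.

[9] H.-T. Wai, A. Scaglione, and A. Leshem, "Active sensing of social networks," arXiv:1601.05834, 2016.

[10] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," arXiv:1803.05885, 2018.

[11] A. Legat and J. M. Hendrickx, "Local network identifiability with partial excitation and measurement," arXiv:2010.04538, 2020.

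[12] J. Boyer, J. J. Garzella, and F. Guevara Vasquez, "On the solvability of the discrete conductivity and Schrödinger inverse problems," arXiv:1510.02848, 2015.

[13] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[14] E. B. Curtis, D. Ingerman, and J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra Appl.*, vol. 283, 1998.

[15] A. Anandkumar, A. Hassidim, and J. Kelner, "Topology discovery of sparse random graphs with few participants," *Random Struct. Algorithms*, vol. 43, 2013.

[16] A. Casarotti and M. Mella, "From non-defectivity to identifiability," *J. Eur. Math. Soc.*, vol. 25, 2023.

[17] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019.

[18] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

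[19] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[20] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, 2001.

[21] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[22] P. Erdős and I. Kaplansky, "The asymptotic number of Latin rectangles," *Amer. J. Math.*, vol. 68, 1946.
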